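# THE GREATEST NUMBER OF VERTICES OF A TRANSPORTATION POLYHEDRON OF BOUNDED SIDE RATIO

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $r_1,\dots,r_m$ and $s_1,\dots,s_n$ be positive numbers with the same total. The nonnegative $m$ by $n$ matrices having these *margins* as row and column sums form a *transportation polyhedron*. Denote by $\varphi(m,n)$ the greatest number of vertices it can have. When the $r_i$ are all equal and the $s_j$ are all equal, the margins are called *central*, and we obtain Motzkin's *equidistribution polyhedron* [1, Sec. 5]. Denote its number of vertices by $v(m,n)$.

Motzkin states that every vertex of the latter arises from one staircase matrix by permuting rows and columns, and derives a formula for $v(m,n)$. The formula is too small in general: it gives $72$ for $v(3,4)=96$. Klee and Witzgall [2] and Bolker [3] found closed expressions for $\varphi(m,n)$ when $n\equiv0,\pm1\pmod m$, and Bolker proved that $v=\varphi$ for coprime $m,n$. See [4, 5] for further enumerations and a survey. These expressions give the order of growth at integer ratios $n/m$. I have found no earlier determination of even the exponential order for a general ratio.

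We construct a continuous function $R$ on $(0,\infty)$ such that, for every fixed $\Lambda$ and all $m,n$ with $1/\Lambda\le n/m\le\Lambda$,

$$\varphi(m,n)\asymp m!\,n!\;m^{-5/2}\,e^{mR(n/m)}.$$

The sign $\asymp$ means equality up to positive factors bounded above and below in terms of $\Lambda$. The function $R$ is *differentiable at every irrational number and has a corner at every rational number*. In the same range of $m,n$, with $d=\gcd(m,n)$, the quotient $v/\varphi$ tends to $1$ if $d^3/m\to0$ and to $0$ if $d^3/m\to\infty$.

The remaining sections are:

Trees and series
The critical point
The growth rate
The number of vertices
The equidistribution polyhedron
Related problems

Lemma 1 is Bolker's. The substitution in Lemma 2 is a wall-crossing transformation of the kind used in [6], and similar trees occur in the theory of quiver moduli [7]. The walk in Sec. 5 is an oscillating walk in the sense of [8]. Separating its long steps is a familiar device of renewal theory [9]. Some standard facts are collected in Sec. 8.

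**2. Trees and series.** (*a*) Regard rows and columns as nodes, and the positive entries of a matrix as edges. The vertices of a transportation polyhedron are its matrices whose graph is a forest.

A *wall* is a hyperplane $\sum_{i\in I}r_i=\sum_{j\in J}s_j$ in the space of margins, with $I,J$ nonempty proper subsets. Margins on no wall are *generic*. A spanning tree determines the entries on its edges from the margins. For generic margins the vertices correspond to the *feasible* spanning trees, those whose entries are all positive.

LEMMA 1 [3]. *All generic margins sufficiently near central ones give $\varphi(m,n)$ vertices.*

Indeed, cross a single wall $(I,J)$. A tree that gains or loses feasibility consists of a feasible tree on $(I,J)$, one on the complement, and a joining edge. On the side $\sum_Ir_i>\sum_Js_j$ this edge has $|I|(n-|J|)$ possible positions, and on the other side $|J|(m-|I|)$. The difference $|I|n-|J|m$ has the sign of $\sum_Ir_i-\sum_Js_j$ at the center. So the count does not drop on crossing towards the center, and it is unchanged across walls through the center. Finally, a small perturbation of nongeneric margins cannot lower the count, since every vertex is a limit of vertices of the perturbed polyhedra.

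(*b*) Let $\alpha>0$. A pair of integers $\lambda=(a,b)$, or the monomial $x^ay^b$, has *level* $a$ and *height* $h(\lambda)=a\alpha-b$. To $\alpha$ belong two *slopes* $\alpha^+$ and $\alpha^-$. A nonzero pair of nonnegative integers is *positive* if $h>0$, and *negative* if $h<0$. If $h=0$, it is positive for $\alpha^+$ and negative for $\alpha^-$. For irrational $\alpha$ the two slopes are identified.

Let $[\ ]_+$ and $[\ ]_-$ retain the positive and the negative monomials. For each slope the equations

$$\rho=[xe^{\sigma}]_+,\qquad \sigma=[ye^{\rho}]_-\tag{1}$$

determine, degree by degree, power series $\rho=\sum\rho_\lambda x^ay^b$ and $\sigma=\sum\sigma_\lambda x^ay^b$ with nonnegative coefficients. The heights in $\rho$ lie in $[0,\alpha]$, and those in $\sigma$ lie in $[-1,0]$. The terms of level at most $A$ change only when the slope passes a fraction with denominator at most $A$.

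These are exponential generating functions of labeled trees on $a$ rows and $b$ columns, rooted at a row and at a column respectively. The trees counted are those in which every branch (a node with all its descendants) is positive if its top is a row and negative if its top is a column. The series $xe^\sigma$ and $ye^\rho$ impose this only on proper branches.

For irrational $\alpha$, give the rows margin $\alpha$ and the columns margin $1$, except that the root's margin is chosen to balance the totals. The entry on the edge above a branch is then $h$ or $-h$, according as its top is a row or a column. Thus the condition on proper branches is feasibility. For $m$ rows, $n$ columns and $\alpha$ near $\beta=n/m$, these margins are generic and nearly central. By Lemma 1, for both slopes $\beta^\pm$ the parts of height zero in $xe^\sigma$ and $ye^\rho$ are therefore $w$ and $\beta w$, where

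$$w=\sum_{b/a=\beta}\frac{a\,\varphi(a,b)}{a!\,b!}\,x^ay^b.\tag{2}$$

LEMMA 2. *Let $\beta$ be rational, let $\rho^\pm,\sigma^\pm$ belong to $\beta^\pm$, and let $T$ be the substitution $x\to xe^{-\beta w}$, $y\to ye^{w}$. Then*

$$xe^{\sigma^+}=T(xe^{\sigma^-}),\qquad ye^{\rho^+}=T(ye^{\rho^-}),\tag{3}$$

$$\sigma^+=\sum_{h(\lambda)<0}\sigma^-_\lambda\,x^ay^b\,e^{|h(\lambda)|w}.\tag{4}$$

To see this, note that $T$ multiplies a monomial by $e^{-hw}$. It therefore preserves heights and fixes $w$. The series $T\rho^-+w$ and $T(\sigma^--\beta w)$, put in place of $\rho^+$ and $\sigma^+$, satisfy (3). Take the parts of height $\ge0$ in the first equation and of height $<0$ in the second. This shows that they satisfy (1) for $\beta^+$. They are thus $\rho^+$ and $\sigma^+$, and (4) follows.

(*c*) Writing $\rho_x$, $\sigma_y$, etc. for partial derivatives, put

$$F=\sum h(\lambda)\rho_\lambda x^ay^b,\quad G=\frac1\alpha\sum|h(\lambda)|\sigma_\lambda x^ay^b,\quad U=1+x\sigma_x,\quad V=\alpha x\rho_x.$$

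All four have nonnegative coefficients. The series $F$ contains the term $\alpha x$, and $G$ contains $y/\alpha$.

LEMMA 3. *For every slope,*

$$U(1-F)+V(1-G)=1.\tag{5}$$

Since $F=\alpha x\rho_x-y\rho_y$ and $\alpha G=y\sigma_y-\alpha x\sigma_x$, the left side equals

$$(1+x\sigma_x)(1+y\rho_y)-xy\,\rho_x\sigma_y.$$

This is the Jacobian of $(x,y)\mapsto(xe^\sigma,ye^\rho)$ in logarithmic coordinates. Work modulo $x^{A+1}$. For $\alpha<1/A$ we have $\rho=x$ and $\sigma=ye^x$, so the Jacobian is $1$. Any other slope is reached by finitely many changes (3). The logarithmic Jacobian of each $T$ is $1-\beta xw_x+yw_y=1$. Since $A$ is arbitrary, the lemma follows.

**3. The critical point.** We now give $x,y$ positive values and set $z=xy^\alpha$, so that $x^ay^b=z^ay^{-h}$.

LEMMA 4. *For each slope there is exactly one point $(x_*,y_*)$ at which $\rho,\sigma$ converge and $F=G=1$. The series $\rho,\sigma$ converge if and only if $z\le z_*=x_*y_*^\alpha$. Moreover*

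$$x_*\le1/\alpha,\qquad y_*\le\alpha,\qquad z_*\ge e^{-1-\alpha}.\tag{6}$$

By (1) the two series converge together. Since their heights are bounded, convergence depends on $z$ alone. Let $z_*$ be the radius of convergence. At $x=y=1/e$, iteration of (1) from zero keeps both sums at most $1$. Hence $z_*\ge e^{-1-\alpha}$.

Use $z,y$ as coordinates and fix $z<z_*$. As $y$ grows, $F$ decreases strictly from $\infty$ to $0$, and $G$ increases strictly from $0$ to $\infty$. Where $G=1$, (5) gives $F<1$. So $\{y:F\le1,\ G\le1\}$ is a nonempty compact interval. These intervals shrink as $z$ grows, and have a common point $y_*$. Since $\alpha x\le F$, the radius $z_*$ is finite. By monotone convergence $F,G\le1$ at $(z_*,y_*)$, which gives (6). It follows also that $F,G$ are finite and continuous in $y$ on $z=z_*$.

For $z<z_*$, multiply each term of $xe^\sigma$ by its height. The sum of all the products is $\alpha xe^\sigma(1-G)$, and the sum of the positive ones is $F$. Thus

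$$\alpha xe^\sigma(1-G)\le F.$$

At $y=y_*/2$ the factor $1-G$ stays away from zero as $z\uparrow z_*$. Hence $\sigma$, and with it $\rho$, converges at $z_*$.

Suppose that $F<1$ or $G<1$ at $(z_*,y_*)$. After a slight change of $y$ both are at most $1-2\eta$, for some $\eta>0$. Fix this $y$, and let the subscript $A$ denote truncation to levels at most $A$. From $U+V=1+UF+VG$ we get

$$U_A+V_A\le1+U_AF_A+V_AG_A.$$

So $U_A+V_A\le1/\eta$ as long as $F_A,G_A\le1-\eta$. But $z\,\partial_zF_A\le V_A$ and $z\,\partial_zG_A\le U_A/\alpha$. These bounds therefore persist while $\log z$ increases by $\eta^2\min(1,\alpha)$, whatever $A$ is. Then $V$, and hence $\rho$, converges beyond $z_*$, which is impossible. Thus $F=G=1$ at $(z_*,y_*)$.

By (5) no such point has $z<z_*$, and by monotonicity there is only one on $z=z_*$. Q.E.D.

We call $(x_*,y_*)$ the *critical point* of the slope. For rational $\beta$, the series $w$ depends on $z$ alone, and $w\le\rho^+$, $\beta w\le\sigma^-$. By (4) the two slopes $\beta^\pm$ therefore have the same $z_*$. Also $G^+(z,y)=G^-(z,ye^{w})$, whence

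$$y_*(\beta^+)=y_*(\beta^-)\,e^{-w(z_*)}.\tag{7}$$

We may thus define, for all $\alpha>0$,

$$R(\alpha)=-\log z_*.$$

Transposition exchanges $x$ with $y$, $F$ with $G$, and $\alpha^\pm$ with $(1/\alpha)^\mp$. In particular $R(\alpha)=\alpha R(1/\alpha)$.

**4. The growth rate.**

THEOREM 1. *The function $R$ is continuous and has everywhere the one-sided derivatives $R'_\pm(\alpha)=-\log y_*(\alpha^\pm)$. They agree at irrational $\alpha$. At a rational $\beta$,*

$$R'_+(\beta)-R'_-(\beta)=\sum_{b/a=\beta}\frac{a\,\varphi(a,b)}{a!\,b!}\,e^{-aR(\beta)}>0.\tag{8}$$

(*a*) Take a point $(x,y)$ with $xy^\alpha=e^{-R(\alpha)}$ and $y<y_*(\alpha^+)$. We first show that the series converge at this same point for all slopes slightly greater than $\alpha$.

Let $G_0<1$ be the value of $G$ there for $\alpha^+$. Choose $\eta>0$ with $(\alpha G_0+\eta)e^{\eta/\alpha}\le\alpha$. Choose $A_0$ so that, for $\alpha^+$, the terms of $\sigma$ of level greater than $A_0$ sum to at most $\eta$. Choose $\epsilon$ so that $(\alpha,\alpha+\epsilon)$ contains no fraction with denominator at most $A_0$. The terms of level at most $A_0$ then stay fixed as the slope moves from $\alpha^+$ through this interval.

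Fix $A>A_0$. We claim that the sum of the terms of $\sigma$ with $A_0<a\le A$ never increases during this motion. It changes at finitely many rationals $\beta$. Assume inductively that it is at most $\eta$ at $\beta^-$. It includes $\beta w_A$, so $w_A\le\eta/\alpha$. With heights taken relative to $\beta$, (4) bounds its increment by

$$-\beta w_A+\sum_{a\le A}\sigma^-_\lambda x^ay^b\big(e^{|h|w_A}-1\big)\le w_A\big(-\beta+(\alpha G_0+\eta)e^{\eta/\alpha}\big)\le0.$$

Here we used $|h|\le1$ throughout, and $|h|=b-a\beta\le b-a\alpha$ for the fixed terms. This proves the claim. Letting $A\to\infty$ gives the convergence.

Convergence for a slope $\gamma^\pm$ means $xy^\gamma\le e^{-R(\gamma)}$. Therefore

$$R(\gamma)\le R(\alpha)-(\gamma-\alpha)\log y\tag{9}$$

whenever $y<y_*(\alpha^+)$ and $\gamma>\alpha$ is close enough to $\alpha$. By transposition, (9) also holds whenever $y>y_*(\alpha^-)$ and $\gamma<\alpha$ is close enough.

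(*b*) Let $\gamma\downarrow\alpha$. By (6) the critical points of $\gamma^\pm$ stay in a compact subset of the open quadrant. Let $(x,y)$ be a limit point. By (9) we have $xy^\alpha\ge e^{-R(\alpha)}$. By Fatou's lemma the series $F,G$ of $\alpha^+$ are at most $1$ at $(x,y)$.

These series increase with $z$, the first one strictly. On $z=z_*$ they are both at most $1$ only at $y_*$. Hence $(x,y)$ is the critical point of $\alpha^+$. Likewise the critical points tend to that of $\alpha^-$ as $\gamma\uparrow\alpha$. In particular $R$ is continuous.

By (9), at every $t$ the upper right Dini derivative of $R$ is at most $-\log y_*(t^+)$, and the lower left one is at least $-\log y_*(t^-)$. So for $\alpha<\gamma$,

$$\inf_{\alpha<t<\gamma}\big(-\log y_*(t^-)\big)\le\frac{R(\gamma)-R(\alpha)}{\gamma-\alpha}\le\sup_{\alpha<t<\gamma}\big(-\log y_*(t^+)\big).$$

Shrinking the interval to either end gives the one-sided derivatives, and (7) gives (8). Q.E.D.

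(*c*) At rational slopes (1) reduces to finitely many equations. For an integer $k$ and the slope $k^-$, we have $\sigma=y+kw$. Thus $G=1$ means $y=k$. At this $y$,

$$F=xe^{kw}\sum_{j<k}(k-j)\frac{k^j}{j!}=\frac{ze^{kw}}{(k-1)!},\qquad w=\frac{ze^{kw}}{k!}.$$

So $F=1$ gives $w=1/k$, and

$$R(k)=1-\log(k-1)!,\qquad R'_-(k)=-\log k,\qquad R'_+(k)=\frac1k-\log k.\tag{10}$$

For the slope $(3/2)^-$, let $s$ be the part of $\sigma$ of height $-1/2$, and put $X=xe^{3w/2}$. Then $s=Xy(y+s^2/2)$ and $w=X(sy+s^3/6)$. The equations $F=G=1$ give $y=(3-s)/2$ and $2s^3-s^2+15s=9$. We find $R(3/2)\approx1.153$, with left derivative about $-0.184$ and right derivative about $0.085$.

**5. The number of vertices.** From now on $1/\Lambda\le\alpha\le\Lambda$. The letters $c,C$ denote positive constants that depend only on $\Lambda$ and may change from line to line.

THEOREM 2. *For all positive integers $m,n$ with $1/\Lambda\le n/m\le\Lambda$,*

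$$c\le\frac{\varphi(m,n)}{m!\,n!\,m^{-5/2}e^{mR(n/m)}}\le C.$$

COROLLARY. *At a reduced fraction $q/p$ in $[1/\Lambda,\Lambda]$, the jump (8) is $\asymp p^{-3/2}$. There is no interval on which $R$ is convex, and none on which it is concave.*

For the corollary, Theorem 2 makes (8) comparable to $\sum_k(kp)^{-3/2}$. Positive jumps exclude concavity. The number of reduced fractions with denominator at most $P$ in a given interval grows like $P^2$. The jumps there consequently have an infinite sum, which excludes convexity.

We prove Theorem 2 by reading (5) as a renewal equation.

(*a*) *The walk.* At the critical point the terms of $F$ and $G$ form two probability distributions $F(\lambda)$ and $G(\lambda)$. By (6), $F(1,0)\ge c$ and $G(0,1)\ge c$.

Start a walk at $(0,0)$. From a positive pair it takes a step with law $G$, and from any other pair a step with law $F$. Let $g(\lambda)$ be the probability that it visits $\lambda$. Decomposition by the last step gives a recursion determining $g$. It is the same recursion that $U+V=1+UF+VG$ gives for the terms of $U+V$. Hence, for $\lambda\ne0$,

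$$g(\lambda)=\alpha a\rho_\lambda x_*^ay_*^b\quad\text{or}\quad a\sigma_\lambda x_*^ay_*^b,$$

according as $\lambda$ is positive or negative. In particular the walk has bounded height, and

$$a\,(F+G)(\lambda)=|h(\lambda)|\,g(\lambda)/\alpha.\tag{11}$$

For the slope $(n/m)^+$, (2) gives

$$g(m,n)=mn\,\frac{\varphi(m,n)}{m!\,n!}\,e^{-mR(n/m)}.$$

We must therefore show that $g(m,n)\asymp m^{-1/2}$. Bounded $m$ may be disregarded.

Put $\Gamma=\sum_{i,j\ge0}F^{*i}*G^{*j}$. Draw the steps from two independent sequences, one with law $F$ and one with law $G$, with partial sums $S_i$ and $S'_j$. Every position of the walk is some $S_i+S'_j$. Conversely, the walk passes through the index pair $(i,j)$ if $S_{i-1}+S'_j$ is negative and $S_i+S'_{j-1}$ is positive. For once either index attains its stated value, only the other advances until it does so too.

These two conditions hold when $S_i+S'_j$ has height zero and the last steps in the two sums are $(1,0)$ and $(0,1)$. A pair is visited at most once. Thus

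$$g(\lambda)\le\Gamma(\lambda),\qquad g(m,n)\ge c\,\Gamma(m-1,n-1).\tag{12}$$

(*b*) *The lengths of the steps.* Let $f_a=\sum_b(F+G)(a,b)$ and $D(\delta)=\sum_af_a(1-e^{-\delta a})$. Evaluate the series at $(x_*e^{-\delta},y_*)$, where $0<\delta\le1$. Then $D=(1-F)+(1-G)$, with both summands nonnegative. Further, $V$ and $U$ are the sums of $g(\lambda)e^{-\delta a}$ over the positive and the remaining pairs. By (11), $D'=\alpha^{-1}\sum|h|\,g(\lambda)e^{-\delta a}$.

Define the successor of $\lambda$ as $\lambda+(0,1)$ if $\lambda$ is positive, and as $\lambda+(1,0)$ otherwise. This map is at most two-to-one and lowers $g$ by at most a bounded factor. Among the first $C$ successors of a pair of bounded height there are a positive pair, a negative pair, and a pair with $|h|\ge\frac12\min(1,\alpha)$. Therefore $U\asymp V\asymp D'$.

Now (5) gives $DD'\asymp1$. Since $D(0+)=0$, we obtain $D(\delta)\asymp\sqrt\delta$, that is,

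$$\sum_af_a\min(1,a/A)\asymp A^{-1/2}\qquad(A\ge1).\tag{13}$$

Let $A\ge L\ge1$, and apply (13) at $A/\sqrt L$. The total is at least $cL^{1/4}A^{-1/2}$. By (13) at $A/L$ and at $A$, the levels $a\le A/L$ and $a>A$ contribute at most $CA^{-1/2}$. So for a large constant $L$,

$$\sum_{A/L<a\le A}f_a\ge cA^{-1/2}.$$

It follows that $\sum f_a(1-\cos\theta a)\ge c|\theta|^{1/2}$ for $|\theta|\le\pi$. For $|\theta|\le1/L$ take $A=1/|\theta|$, and otherwise use $f_1\ge c$.

Next, for $|\theta|,|\tau|\le\pi$, put

$$\Psi=\sum_\lambda(F+G)(\lambda)\big(1-\cos(\theta a+\tau h)\big).$$

The step $(0,1)$ shows that $\Psi\ge c\tau^2$. As heights are bounded, $1-\cos\theta a\le2(1-\cos(\theta a+\tau h))+C\tau^2$. Hence

$$\Psi\ge c\big(|\theta|^{1/2}+\tau^2\big).\tag{14}$$

(*c*) *Poisson sums.* The mean heights $\mu$ of $F$ and $-\mu'$ of $G$ satisfy $\mu\asymp\mu'\asymp1$. Let $W=W(t,t')$ be the sum of the points of a Poisson process with intensity $tF/\mu+t'G/\mu'$. Its mean height is $t-t'$, and

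$$\Gamma(\lambda)=\frac1{\mu\mu'}\int_0^\infty\!\!\int_0^\infty\Pr(W=\lambda)\,dt\,dt'.\tag{15}$$

Let $u=\min(t,t')$. The characteristic function of $W$ has modulus at most $e^{-cu\Psi}$. Fourier inversion over $|\theta|,|\tau|\le\pi$, with (14), gives

$$\Pr(W=\lambda)\le C(1+u)^{-5/2},\tag{16}$$

$$|\Pr(W=\lambda)-\Pr(W=\lambda')|\le Cu^{-5/2}\left(\frac{|a-a'|}{u^2}+\frac{|h(\lambda)-h(\lambda')|}{\sqrt u}\right).\tag{17}$$

(*d*) *The upper bound.* Let $\lambda$ have level $a\ge1$ and height in $[-1,\alpha]$. Call a point *long* if its level exceeds $a/12$. With $k=1+t+t'$, we claim that

$$\Pr(W=\lambda)\le Ck^{-5/2}e^{-c(t-t')^2/k},\tag{18}$$

$$\Pr(W=\lambda,\text{ no long point})\le Ck^{-5/2}e^{-c(t-t')^2/k}\cdot k^2/a.\tag{19}$$

Write $W$ as the sum of three independent, identically distributed Poisson sums. If $W=\lambda$, the height of one of them differs from its mean by at least $(|t-t'|-C)/3$. By Bernstein's inequality this has probability at most $Ce^{-c(t-t')^2/k}$.

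If in addition no point is long, one of the three reaches level $a/3$ without long points. This has probability at most $C(k/\sqrt a)^4$. To check it we may assume $k<\sqrt a$, and define $\theta$ by $e^{\theta a/12}=\sqrt a/k$. By convexity and (13),

$$k\sum_{j\le a/12}f_j(e^{\theta j}-1)\le\frac{12}{\sqrt a}\sum_{j\le a}jf_j\le C.$$

Markov's inequality then gives the bound $Ce^{-\theta a/3}=C(k/\sqrt a)^4$.

The probability that both events occur is at most the geometric mean of the two bounds. They involve at most two of the summands. The third must take a prescribed value, which costs a factor $C(1+u)^{-5/2}$ by (16). This is at most $Ck^{-5/2}$ unless $|t-t'|\ge k/2$. In that case part of the exponential supplies the factor $k^{-5/2}$. This proves (18) and (19).

Let $0<\epsilon<1$, and insert these estimates in (15). For fixed $k$ the exponential integrates to at most $C\sqrt k$. So the region $k>\epsilon\sqrt a$ contributes at most $C/(\epsilon\sqrt a)$. In the region $k\le\epsilon\sqrt a$, the outcomes without long points contribute at most $C/\sqrt a$.

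Let $K_a$ be the maximum of $\sqrt j\,g(j,b)$ over $1\le j\le a$ and all $b$. By (11),

$$\Pr(W=\lambda,\text{ some long point})\le Ck\sum_{\kappa\text{ long}}(F+G)(\kappa)\Pr(W=\lambda-\kappa)\le CkK_aa^{-3/2}\Pr(|h(W)|\le C).$$

For fixed $t$, the height of $W$ is nonincreasing in $t'$ and drops by $1$ at rate at least $c$. Hence $\int\Pr(|h(W)|\le C)\,dt'\le C$. The outcomes with long points and $k\le\epsilon\sqrt a$ thus contribute at most $C\epsilon^2K_a/\sqrt a$.

Use (12) and take the maximum over the levels up to $a$. This gives

$$K_a\le C/\epsilon+C\epsilon^2K_a,$$

with $C$ independent of $\epsilon$. A small $\epsilon$ yields $K_a\le C$, which is the upper bound.

(*e*) *The lower bound.* Let $\lambda$ have bounded height and large level $a$. By (12) it suffices to prove $\Gamma(\lambda)\ge c/\sqrt a$.

The process $X_t=W(t,t)$ has independent increments. Its height has mean zero and variance at most $Ct$. The Laplace transform of its level, with $D(1/A)\asymp A^{-1/2}$, gives for $A\ge1$

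$$\Pr(\text{level }X_t>A)\le Ct/\sqrt A,\qquad\Pr(\text{level }X_t\le A)\le e^{1-ct/\sqrt A}.\tag{20}$$

The first bound holds also for $W(t,0)$ and $W(0,t)$.

Let $t_0$ be a small constant multiple of $\sqrt a$. With probability at least $1/2$, the sum $X_{t_0}$ has level at most $a/2$ and $|h|\le Ca^{1/4}$. There are at most $Ca^{5/4}$ such pairs, so one of them has probability at least $ca^{-5/4}$. By (17), a bound of this order holds for all pairs differing from it by at most $\delta a$ in level and $\delta a^{1/4}$ in height, where $\delta<1/4$ is a small constant.

Restricting (15) to $t,t'\ge t_0$, we obtain $\Gamma(\lambda)\ge ca^{-5/4}\,\Gamma(B)$ for a box

$$B=\{|\text{level}-a_1|\le\delta a,\ \ |h-h_1|\le\delta a^{1/4}\},\qquad a/2\le a_1\le a,\quad|h_1|\le Ca^{1/4}.$$

It remains to prove $\Gamma(B)\ge ca^{3/4}$.

By (20), the expected time $M(A)$ that $X$ spends at levels at most $A$ is $\asymp\sqrt A$. Choose a constant $\eta<1/2$ with $M(\eta A)\le\frac12M(A/2)$ for large $A$. If $P$ is the probability that the level visits $(\eta A,A/2]$, the Markov property gives $M(A/2)\le M(\eta A)+P\,M(A/2)$. So $P\ge1/2$.

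Thus, with probability at least $1/2$, the distance from the current level to $a_1$ can be multiplied by a factor between $1/2$ and $1-\eta$. A bounded number of repetitions brings it into $[\delta a/2,\delta a]$, with probability at least $c$. The expected time spent at levels in $[a_1-\delta a,a_1]$ is therefore at least $cM(\delta a/2)\ge c\sqrt a$.

Call such a time *good* if also $|h(X_t)|\le a^{3/8}$. By Chebyshev's inequality this condition removes expected time $O(a^{3/8})$ from $t\le a^{9/16}$. By (20) the later times contribute $o(1)$. So the good times have expected measure at least $c\sqrt a$.

Let $t$ be good, and suppose $h(X_t)\le h_1$. As $s$ grows, the height of $W(t+s,t)$ rises by bounded jumps at bounded rate, and by jumps $\alpha$ at rate at least $c$. With probability $1-o(1)$ the following three things happen.

(i) The height passes $h_1+\delta a^{1/4}$ before $s=Ca^{3/8}$.

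(ii) The level gains less than $\delta a$ up to $s=Ca^{3/8}$, by (20).

(iii) The height spends time at least $ca^{1/4}$ in $[h_1,h_1+\delta a^{1/4}]$, since the crossing takes at least $ca^{1/4}$ jumps.

Thus $W(t+s,t)$ lies in $B$ for a set of $s$ of expected measure at least $ca^{1/4}$. If $h(X_t)>h_1$, use $W(t,t+s)$ in the same way. Integration over the good $t$ in (15) gives $\Gamma(B)\ge ca^{3/4}$. Q.E.D.

**6. The equidistribution polyhedron.**

THEOREM 3. *Let $1/\Lambda\le n/m\le\Lambda$, $d=\gcd(m,n)$ and $\xi=(d^3/m)^{1/2}$. Then*

$$1-C\xi\le\frac{v(m,n)}{\varphi(m,n)}\le\min(1,\,C/\xi).$$

Write $m=dp$ and $n=dq$, so that $\xi=d/\sqrt p$. By Theorem 2,

$$N_k=\frac{\varphi(kp,kq)}{(kp)!\,(kq)!}\,e^{-kpR(q/p)}\asymp(kp)^{-5/2}.$$

Define $E_k$ in the same way, replacing $\varphi$ by the number of spanning trees feasible for the central margins themselves. For coprime sides these margins are generic, so $E_1=N_1$.

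Fix generic, nearly central margins for $m$ rows and $n$ columns. A feasible tree not counted by $E_d$ has an edge whose entry vanishes at the center. Deleting it leaves trees of shapes $k(p,q)$ and $(d-k)(p,q)$, the first containing the row of that edge. Once the partition and the edge are given, each piece is a vertex of a fixed transportation polyhedron. Hence

$$N_d-E_d\le\sum_{k=1}^{d-1}kp\,(d-k)q\,N_kN_{d-k}\le Cp^{-3}d^{-3/2}\le C\xi N_d.$$

This gives the lower bound.

Next take a centrally feasible tree of shape $k(p,q)$, rooted at a row. Join one of its columns to a row of a centrally feasible tree of shape $(p,q)$. The result is counted by $xe^\sigma$ for the slope $(q/p)^+$. The joining edge can be recovered, being the only one whose entry vanishes at the center. Therefore

$$kp\,E_k\cdot kq\cdot p\,N_1\le(k+1)p\,N_{k+1},$$

so that $E_k\le Cp^{-2}k^{-7/2}$.

A vertex of the equidistribution polyhedron is a forest of centrally feasible trees of shapes $k(p,q)$. If it has $j$ components, one of them has $k\ge d/j$. Hence

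$$\frac{v(m,n)}{m!\,n!}e^{-mR(n/m)}=\sum_{j\ge1}\frac1{j!}\sum_{k_1+\dots+k_j=d}E_{k_1}\cdots E_{k_j}\le p^{-2}d^{-7/2}\sum_{j\ge1}\frac{j^{9/2}C^j}{j!}\le\frac{CN_d}{\xi}.$$

Q.E.D.

For coprime $m<n$ and $l=\lfloor n/m\rfloor$, the number stated in [1] is $\asymp m!\,n!\,e^{mR_0(n/m)}$, where

$$R_0(\alpha)=-\log(l-1)!-(\alpha-l)\log l.$$

Theorem 1 and (6) give $R'_+(t)\ge-\log t$. With (10) this yields

$$R(\alpha)-R_0(\alpha)\ge1-\int_l^{l+1}\log(t/l)\,dt\ge2-2\log2>0.6.$$

So for coprime $m<n\le\Lambda m$, the true number of vertices exceeds the stated one by a factor of at least $ce^{0.6m}$.

**7. Related problems.** The following are not settled here.

(1) To replace the two constants in Theorem 2 by an asymptotic formula.

(2) To obtain estimates of the same precision when $n/m$ is unbounded, or for faces of higher dimension.

(3) To decide whether corners at rational ratios occur also in the growth of the Euler characteristics of Kronecker moduli spaces studied in [7].

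**8. Standard facts used.** (1) If one of the four Dini derivatives of a continuous function is at most (at least) $M$ throughout an open interval, so is every difference quotient on its closure.

(2) Let $W$ be the sum of the points of a Poisson process with finite intensity $\nu$. For a linear function $\ell$, real or imaginary, $\mathbb E\,e^{\ell(W)}=\exp\sum_\kappa\nu(\kappa)(e^{\ell(\kappa)}-1)$ whenever the sum converges. The number of points at $\kappa$, multiplied by the indicator of $W=\lambda$, has expectation $\nu(\kappa)\Pr(W=\lambda-\kappa)$.

(3) Bernstein's inequality: if $\nu$ has mass at most $Ck$ and the heights of its points are bounded by $C$, then $\Pr(|h(W)-\mathbb E\,h(W)|\ge r)\le2e^{-cr^2/(k+r)}$ for $r\ge0$.

## BIBLIOGRAPHY

1. T. S. Motzkin, *The assignment problem*, Proc. Sympos. Appl. Math. vol. 6 (1956) pp. 109–125.

2. V. Klee and C. Witzgall, *Facets and vertices of transportation polytopes*, Mathematics of the Decision Sciences, Part 1, Amer. Math. Soc. (1968) pp. 257–282.

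3. E. D. Bolker, *Transportation polytopes*, J. Combin. Theory Ser. B vol. 13 (1972) pp. 251–262.

4. V. A. Yemelichev, M. M. Kovalev, and M. K. Kravtsov, *Polytopes, graphs and optimisation*, Cambridge, 1984.

5. I. Pak, *On the number of faces of certain transportation polytopes*, European J. Combin. vol. 21 (2000) pp. 689–694.

   F. Liu, *Perturbation of transportation polytopes*, arXiv:1203.0815.

   J. A. De Loera and E. D. Kim, *Combinatorics and geometry of transportation polytopes: an update*, arXiv:1307.0124.

6. M. Gross, R. Pandharipande, and B. Siebert, *The tropical vertex*, Duke Math. J. vol. 153 (2010) pp. 297–362. The transformations go back to Kontsevich and Soibelman.

7. T. Weist, *Localization in quiver moduli spaces*, Represent. Theory vol. 17 (2013) pp. 382–425.

   M. Reineke, J. Stoppa, and T. Weist, *MPS degeneration formula for quiver moduli and refined GW/Kronecker correspondence*, Geom. Topol. vol. 16 (2012) pp. 2097–2134.

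8. J. H. B. Kemperman, *The oscillating random walk*, Stochastic Process. Appl. vol. 2 (1974) pp. 1–29.

9. R. A. Doney, *One-sided local large deviation and renewal theorems in the case of infinite mean*, Probab. Theory Related Fields vol. 107 (1997) pp. 451–465.
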